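\documentclass[a4paper,reqno]{amsart}

\usepackage{bm,enumerate}
\usepackage{amsthm,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{examples}[theorem]{Examples}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\bm{\mathsf{#1}}}
\newcommand{\imat}[1]{\mat{#1}^{-1}}
\newcommand{\I}{\mat I}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|_\infty}
\newcommand{\CC}{\mathbb{C}^{m\times m}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\width}{wd}

\title[Sharpness of the Sassenfeld criterion]{On the sharpness of the generalized Sassenfeld criterion for finite difference matrices}
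\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wihler's \emph{Sassenfeld index} bounds the maximum norm of the iteration matrix of a splitting method with an H-matrix preconditioner. We study how small the index can be made, and how much it loses, for the Dirichlet finite difference Laplacian on a cubic grid of $n^d$ points, with $d\ge2$ fixed. Preconditioners are graded by their \emph{width}, a bound on the ranks of off-diagonal blocks, which vanishes for triangular matrices and never exceeds the bandwidth. Suppose that $\ell=n(k+1)^{-1/(d-1)}$ is larger than a constant depending on~$d$. Then the optimal index over all H-matrices of width at most $k$ is $1-n^{-\Theta(1)}\exp(-\Theta(\ell))$, whereas the optimal norm over the same class is $1-\Theta(1/\ell)$. For triangular preconditioners, with a free choice of the ordering, the optimal index differs from~$1$ by $(d+1)^{-n/2}$, up to a polynomial factor.
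\end{abstract}

\maketitle

\section{Introduction}

Sassenfeld's criterion~\cite{Sassenfeld:51}, see also~\cite{BaumannWihler:17}, certifies by one forward substitution that the Gau\ss-Seidel method contracts in the maximum norm. Wihler~\cite{Wihler:22} has extended it to the iteration
\begin{equation}\label{eq:it}
\mat P\mat x_{j+1}=(\mat P-\mat A)\mat x_j+\mat y,\qquad j\ge0,
\end{equation}
for a linear system $\mat A\mat x=\mat y$, where the preconditioner $\mat P$ may be any member of the set $\set H_m$ of non-singular H-matrices in $\CC$. Let $\M(\mat P)$ be the comparison matrix, with diagonal entries $|p_{ii}|$ and off-diagonal entries $-|p_{ij}|$, and let $\mat e$ be the vector of ones. The \emph{Sassenfeld index} $\mu(\mat A,\mat P)$ is given by
\begin{equation}\label{eq:s}
\mat s(\mat A,\mat P):=\M(\mat P)^{-1}\abs{\mat A-\mat P}\mat e,\qquad
\mu(\mat A,\mat P):=\norm{\mat s(\mat A,\mat P)}.
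\end{equation}
By \cite[Prop.~3.2 and Thm.~4.4]{Wihler:22}, it satisfies
\begin{equation}\label{eq:bound}
\norm{\I-\imat P\mat A}\le\mu(\mat A,\mat P),
\end{equation}
and some $\mat P\in\set H_m$ has $\mu(\mat A,\mat P)<1$ if and only if $\mat A\in\set H_m$.

The preconditioner that the proof of this characterization supplies is $\mat P=\mat A$. Simpler choices do poorly in the examples of~\cite{Wihler:22}: for the tridiagonal matrix $\mat T$ of order $n\ge3$ with stencil $(-1,2,-1)$, the Jacobi and Gau\ss-Seidel preconditioners have the indices $1$ and $1-2^{1-n}$, respectively. This raises two questions. How small can the index be made by a preconditioner that is substantially simpler than $\mat A$? And if it stays close to~$1$, is this the fault of the preconditioners or of the estimate~\eqref{eq:bound}?

We answer both questions for the $d$-dimensional analogue $\mat A_d$ of $\mat T=\mat A_1$. This matrix has order $m=n^d$, is indexed by the grid $V=\{1,\ldots,n\}^d$, and has the entries
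\begin{equation}\label{eq:FDM}
a_{ii}=2d,\qquad a_{ij}=-1\ \text{ if $i,j$ are neighbors},\qquad a_{ij}=0\ \text{ otherwise}.
\end{equation}
The simplicity of $\mat P$ will be measured by its \emph{width} (Def.~\ref{def:width}). Matrices of small width include triangular and banded ones in any ordering, those of small treewidth, and their low-rank corrections. Let $\mu_k$ and $\nu_k$ be the infima of the right- and left-hand sides of~\eqref{eq:bound}, respectively, for $\mat A=\mat A_d$ and over all $\mat P\in\set H_m$ of width at most $k$. For $d\ge2$, both are governed by the number
\begin{equation}\label{eq:ell}
\ell:=n\,(k+1)^{-1/(d-1)}.
\end{equation}
Namely, there are constants $c,C,\ell_0>0$, depending only on $d$, such that
\begin{equation}\label{eq:summary}
\frac{\exp(-C\ell)}{n^{d-1}}\le1-\mu_k\le\frac{\exp(-c\ell)}{n},
\qquad
\frac c\ell\le1-\nu_k\le\frac C\ell,
\qquad\text{if }\ell\ge\ell_0.
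\end{equation}
Thus the criterion loses an exponential, even when the preconditioner is optimized for it. The matrix $\mat A_d$ itself has width at most $n^{d-1}$, and the condition $\ell\ge\ell_0$ admits all $k$ up to a fixed fraction of this value. For triangular preconditioners ($k=0$) we also find the exact exponential rate of $1-\mu_0$, which is $(d+1)^{-n/2}$.

We are not aware of earlier bounds for the optimal Sassenfeld index over such classes; the closest results are the two examples from~\cite{Wihler:22} quoted above. Isoperimetric arguments on grids are the classical route to lower bounds for exact elimination~\cite{HMR:73}. Low-rank approximations of inverses and Schur complements of discrete elliptic operators are constructed in~\cite{BebendorfHackbusch:03,CDGS:10}; these are upper bounds, whereas~\eqref{eq:summary} is two-sided and concerns $\I-\imat P\mat A$ in the maximum norm. Our proofs borrow exponential weights in the manner of Combes and Thomas~\cite{CombesThomas:73}, the factorization of a shifted matrix, cf.~\cite{Manteuffel:80}, and Jackson kernels~\cite[Ch.~7]{DeVoreLorentz:93}.

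\subsection*{Outline}
Standard facts are recalled in \S\ref{sc:review}, and the width is introduced in~\S\ref{sc:width}. In \S\ref{sc:index} we estimate the optimal index, first for triangular preconditioners (Thm.~\ref{thm:tri}) and then for general width (Thm.~\ref{thm:mu}). On the way we obtain an exponential bound for triangular preconditioners of any matrix with symmetric moduli (Prop.~\ref{pr:sym}). The bounds on $\nu_k$ are proved in \S\ref{sc:norm} (Thms.~\ref{thm:nulow} and~\ref{thm:nuup}), and \S\ref{sc:concl} comments on the scope of the results.

\subsection*{Notation}
Moduli of matrices and the relations $\succeq$, $\succ$ are understood entry-wise, and $\norm{\cdot}$ is the maximum norm or the induced matrix norm. The submatrix of $\mat P$ with rows in $X$ and columns in $Y$ is $\mat P[X,Y]$. We always assume $n\ge2$. Vectors indexed by $V$ are regarded as functions on $\Z^d$ that vanish outside~$V$. We write $i\sim j$ for neighbors in $\Z^d$, and $(\Delta u)_i:=\sum_{j\sim i}(u_j-u_i)$, so that $\mat A_d=-\Delta$ on~$V$. A \emph{cube} of side $r$ is a translate $Q\subset\Z^d$ of $\{1,\ldots,r\}^d$; it has $r^{d-1}$ \emph{lines} in each coordinate direction, and $Q^*$ is the concentric cube of side $3r$. The letters $c,C$ denote positive constants which may change from line to line and, unless stated otherwise, depend only on~$d$.

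\section{A brief review of H-matrices and grid functions}\label{sc:review}

A matrix $\mat P$ belongs to $\set H_m$ if $\M(\mat P)$ is a non-singular M-matrix. We will use the following facts; for the first two see~\cite{FiedlerPtak:62} and~\cite[Ch.~6]{BP:94}.

\begin{enumerate}[(F1)]
\item We have $\mat P\in\set H_m$ if and only if $\M(\mat P)\mat v\succ\mat 0$ for some $\mat v\succ\mat 0$, and then $\mat P$ is non-singular. Non-singular M-matrices have non-negative inverses, and are positive definite if symmetric. A real irreducible matrix with non-positive off-diagonal entries and non-negative row sums, not all zero, is a non-singular M-matrix.\medskip

\item Every non-singular M-matrix is a product $\mat L\mat U$ of two non-singular M-matrices, with $\mat L$ lower triangular and $\mat U$ unit upper triangular.\medskip

\item (Maximum principle.) Let $S\subset\Z^d$ be finite and $\eps\ge0$. If $(\eps-\Delta)u\ge0$ on $S$, and $u\ge0$ at all points outside $S$ with a neighbor in $S$, then $u\ge0$ on $S$.\medskip

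\item (Nullity theorem~\cite{FiedlerMarkham:86}.) If $\mat P$ is non-singular and $X,Y$ partition its index set, then $\rank\imat P[X,Y]=\rank\mat P[X,Y]$.\medskip

\item (Poincar\'e inequality.) Let $Q$ be a cube of side $r$. For a real function $u$, let $\bar u$ be its mean on $Q$, and $\set E_Q(u)$ the sum of $(u_i-u_j)^2$ over all unordered pairs of neighbors in $Q$. Then $\sum_{i\in Q}(u_i-\bar u)^2\le r^2\set E_Q(u)$. Indeed, for $r\ge2$, the graph Laplacian of $Q$ has the spectral gap $4\sin^2(\pi/(2r))\ge r^{-2}$.
\end{enumerate}

\section{Width of a preconditioner}\label{sc:width}

The following notion is a one-sided, balanced-cut variant of the rank-width of a graph~\cite{OumSeymour:06}.

\begin{definition}[Width]\label{def:width}
Let $\mat P$ be a square matrix indexed by $V$. Its \emph{width} $\width(\mat P)$ is the least integer $k\ge0$ such that, for every $W\subseteq V$ with $|W|\ge2$, there is a partition $V=X\cup Y$ with
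\[
|X\cap W|\ge\tfrac13|W|,\qquad|Y\cap W|\ge\tfrac13|W|,\qquad\rank\mat P[X,Y]\le k.
\]
\end{definition}

No condition is placed on $\mat P[Y,X]$, nor on the size or the sparsity pattern of the entries.

\begin{examples}\label{ex:width}
(a) Suppose that $V$ can be ordered so that $\rank\mat P[X,V\setminus X]\le k$ for every initial segment $X$. Choosing a segment with $\lfloor|W|/2\rfloor$ points of $W$, we see that $\width(\mat P)\le k$. This covers all matrices of upper bandwidth $k$, in particular the Jacobi, Gau\ss-Seidel, and SOR preconditioners in any ordering ($k=0$), their line versions ($k=1$), and $\mat A_d$ itself ($k=n^{d-1}$).

(b) The matrices of width $0$ are exactly those that are triangular in some ordering. Indeed, if $W$ is the vertex set of a directed cycle of non-zero off-diagonal entries, then $\mat P[X,Y]\ne\mat 0$ for every partition that splits $W$.

(c) If the undirected graph of $\mat P$ has treewidth $\tau$, then $\width(\mat P)\le\tau+1$. By~\cite{RobertsonSeymour:86}, there is a partition $V=X_0\cup S\cup Y_0$ with $|S|\le\tau+1$, no edge between $X_0$ and $Y_0$, and at most two thirds of $W$ in either of these two sets. Add points of $S$ to $X_0$, one at a time, until the resulting set $X$ contains at least a third of $W$. Every non-zero entry of $\mat P[X,V\setminus X]$ then has its row or column index in $S$.

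(d) Adding a matrix of rank $k$ to $\mat P$ raises the width by at most $k$. By (F4), the width is invariant under inversion, so the same applies to corrections of $\imat P$.
\end{examples}

For integers $k\ge0$, the quantities from the introduction are
\begin{align*}
\mu_k&:=\inf\left\{\mu(\mat A_d,\mat P):\mat P\in\set H_m,\ \width(\mat P)\le k\right\},\\
\nu_k&:=\inf\left\{\norm{\I-\imat P\mat A_d}:\mat P\in\set H_m,\ \width(\mat P)\le k\right\}.
\end{align*}

\section{Optimal Sassenfeld index}\label{sc:index}

\subsection{A basic inequality}

For $\mat A\in\CC$ and $\mat P\in\set H_m$, we set
\[
\mat t:=\mat e-\mat s(\mat A,\mat P),\qquad\mat b:=\M(\mat A)\mat e.
\]
Then $\mat t\preceq\mat e$ and $\min_it_i=1-\mu(\mat A,\mat P)$. For $\mat A=\mat A_d$, the number $b_i$ counts the neighbors of $i$ outside $V$. If $\mat P$ arises from $\mat A_d$ by replacing some off-diagonal entries with zeros, then $\M(\mat P)=\mat P$ and $\abs{\mat A_d-\mat P}=\mat P-\mat A_d$, whence
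\begin{equation}\label{eq:trunc}
\mat P\mat t=\mat b.
\end{equation}
For general preconditioners we have the following variant of an estimate in the proof of~\cite[Thm.~4.4]{Wihler:22}.

\begin{proposition}\label{pr:basic}
Let $\mat A\in\CC$ and $\mat P\in\set H_m$ with $\mu(\mat A,\mat P)<1$, and put $g_{ij}:=|a_{ij}-p_{ij}|$. Then, for every $i$,
\begin{equation}\label{eq:basic}
(\M(\mat A)\mat t)_i+\sum_{j:\,a_{ij}\ne0}g_{ij}t_j+\sum_{j:\,a_{ij}=0}g_{ij}\le b_i.
\end{equation}
\end{proposition}

\begin{proof}
We have $\mat A\in\set H_m$ by \cite[Thm.~4.4]{Wihler:22}, so $a_{ii}\ne0$. Row $i$ of~\eqref{eq:s} reads
\[
|p_{ii}|s_i-g_{ii}=\sum_{j\ne i}\left(|p_{ij}|s_j+g_{ij}\right).
\]
By the triangle inequality, the left-hand side is at most $|a_{ii}|s_i-g_{ii}t_i$, and the $j$th summand on the right is at least $|a_{ij}|s_j+g_{ij}t_j$. This summand is also at least $g_{ij}$, which we use if $a_{ij}=0$. Hence the two sums in~\eqref{eq:basic} add up to at most $(\M(\mat A)\mat s)_i=b_i-(\M(\mat A)\mat t)_i$.
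\end{proof}

Since $g_{ij}=|a_{ij}|$ whenever $p_{ij}=0$, it follows in particular that
\begin{equation}\label{eq:kept}
|a_{ii}|t_i\le\sum_{j\ne i:\,p_{ij}\ne0}|a_{ij}|t_j+b_i.
\end{equation}

\subsection{Triangular preconditioners}

We first show that the powers of $2$ in the one-dimensional example of~\cite{Wihler:22} reflect a general property of symmetric matrices.

\begin{proposition}[Exponential decay]\label{pr:sym}
Let $\mat A\in\CC$ with $\abs{\mat A}$ symmetric, and let $\mat P\in\set H_m$ be triangular in some ordering, with $\mu(\mat A,\mat P)<1$. Denote by $\delta_i$ the distance, in the graph of $\mat A$, from $i$ to the set $\{j:b_j>0\}$ of strictly diagonally dominant rows. Then, for every $i$,
\[
1-\mu(\mat A,\mat P)\le t_i\le2^{-\delta_i}\Big(\big(\M(\mat A)^{-1}\big)_{ii}\sum_j\max(b_j,0)\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
As $\mat A\in\set H_m$ and $\mat e=\M(\mat A)^{-1}\mat b$, each connected component of the graph contains an index with $b_j>0$; thus all $\delta_i$ are finite. Put $f_i:=2^{\delta_i}t_i$, and multiply~\eqref{eq:kept} by $4^{\delta_i}t_i$. Since $\delta_i-\delta_j\le1$ if $a_{ij}\ne0$, and $\delta_i=0$ if $b_i>0$, we obtain
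\[
|a_{ii}|f_i^2\le2\sum_{j\ne i:\,p_{ij}\ne0}|a_{ij}|f_if_j+\max(b_i,0).
\]
When we sum over $i$, each unordered pair $\{i,j\}$ occurs at most once, because $p_{ij}p_{ji}=0$. Therefore $\mat f^\top\M(\mat A)\mat f\le\sum_j\max(b_j,0)$. Finally, $\M(\mat A)$ is positive definite, and the Cauchy-Schwarz inequality gives $f_i^2\le(\M(\mat A)^{-1})_{ii}\,\mat f^\top\M(\mat A)\mat f$.
\end{proof}

On the grid, a directional weight yields the exact rate. The case $d=1$ shows that the base $2$ in Prop.~\ref{pr:sym} cannot be increased.

\begin{theorem}[Triangular preconditioners]\label{thm:tri}
For all $d\ge1$ and $n\ge2$,
\[
(d+1)^{-\lceil n/2\rceil}\le1-\mu_0\le4d\,n^{d/2}\,(d+1)^{-\lceil n/2\rceil}.
\]
The first inequality is achieved by the Gau\ss-Seidel preconditioner in a suitable ordering.
\end{theorem}

\begin{proof}
Write $\lambda:=d+1$ and $h:=\lceil n/2\rceil$. For the first inequality, let $\delta_\alpha(i):=\min(i_\alpha,n+1-i_\alpha)$, $1\le\alpha\le d$, and $\delta(i):=\min_\alpha\delta_\alpha(i)\le h$. Order $V$ by non-decreasing values of $\sum_\alpha\delta_\alpha(i)$, and let $\mat P$ be the lower triangular part of $\mat A_d$, diagonal included. By~\eqref{eq:trunc}, the number $2d\,t_i$ is the sum of $b_i$ and of the values $t_j$ at the earlier neighbors of $i$.

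We show by induction along the ordering that $t_i\ge\lambda^{-\delta(i)}$. For each $\alpha$, take a neighbor $j$ of $i$ with $\delta_\alpha(j)=\delta_\alpha(i)-1$. Either $j$ precedes $i$, or it lies outside $V$ and contributes $1=\lambda^{-\delta(j)}$ to $b_i$. All these $d$ neighbors have $\delta(j)\le\delta(i)$, and one of them has $\delta(j)=\delta(i)-1$. Hence $2d\,t_i\ge(\lambda+d-1)\lambda^{-\delta(i)}=2d\lambda^{-\delta(i)}$, as required.

For the second inequality, let $\mat P\in\set H_m$ have width $0$ and index less than $1$. Let $\mat N$ have the entry $1$ at all positions $i\sim j$ with $p_{ij}\ne0$, and $0$ elsewhere. This matrix is nilpotent by Ex.~\ref{ex:width}(b), so $(2d\I-\mat N)^{-1}\succeq\mat 0$. Moreover, $\mat b$ is the sum of the indicator vectors $\mat 1_\Gamma$ of the $2d$ faces $\Gamma$ of $V$. Thus~\eqref{eq:kept} implies
\[
\mat t\preceq\sum_\Gamma\mat t^\Gamma,\qquad\text{where}\quad(2d\I-\mat N)\mat t^\Gamma=\mat 1_\Gamma,\quad\mat t^\Gamma\succeq\mat 0.
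\]
Consider $\Gamma=\{i\in V:i_1=1\}$, and put $f_i:=\lambda^{i_1-1}t_i^\Gamma$. Multiply row $i$ of the equation for $\mat t^\Gamma$ by $\lambda^{i_1-1}f_i$, and sum over $i$. Each edge of the grid occurs at most once. An edge $\{i,j\}$ in the first direction contributes at most $\lambda f_if_j$, and the edges in any one of the other directions contribute at most $\sum_if_i^2$ in total. With $\sum'$ denoting the sum over the edges in the first direction, we obtain
\[
\frac\lambda2E\le\sum_{i\in\Gamma}f_i,\qquad E:=2\sum_{i\in V}f_i^2-2{\sum}'f_if_j.
\]
Now $E$ is the sum of the squared differences of $\mat f$, extended by zero, in the first direction. Hence $\sum_{i\in\Gamma}f_i^2\le E$, and $f_i^2\le nE$ for all $i$. The former bound gives $\frac\lambda2E\le(n^{d-1}E)^{1/2}$, and the latter then yields $f_i\le2n^{d/2}/\lambda$. At $i=(h,\ldots,h)$, this means $t_i^\Gamma\le2n^{d/2}\lambda^{-h}$. By symmetry, and since $n+1-h\ge h$, the same bound holds for every face. Summing over $\Gamma$ completes the proof.
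\end{proof}

\subsection{Preconditioners of bounded width}

For the rest of the paper, $d\ge2$ and $\mat A=\mat A_d$. We need two elementary properties of cubes, the first being a form of the isoperimetric inequality.

\begin{proposition}\label{pr:cube}
Let $Q$ be a cube of side $r$.
\begin{enumerate}[\rm(i)]
\item Suppose that $Q=X\cup Y$, not necessarily disjointly, with $|X|,|Y|\ge\vartheta r^d$ and $\vartheta>0$. Then there are at least $\vartheta^2r^{d-1}/d$ parallel lines of $Q$, each of which contains points $x\in X$ and $y\in Y$ that are equal or adjacent.
\item If $u:\Z^d\to\mathbb R$ satisfies $\Delta u\ge0$ on $Q^*$, then $\sum_Q\Delta u\le Cr^{-2}\sum_{Q^*}|u|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose two independent uniformly distributed points of $Q$, and move from the first to the second by changing the coordinates $1,\ldots,d$ in turn. With probability at least $\vartheta^2$ we start in $X$ and end in $Y$, and then one of the $d$ steps takes place on a line that meets both sets. The line of step $\alpha$ is uniformly distributed among the lines in direction $\alpha$. So, in some direction, a fraction of at least $\vartheta^2/d$ of the lines meets both sets. Such a line contains the required points, as it is covered by $X$ and $Y$.

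(ii) Let $\xi_\alpha(i)$ be the distance from $i_\alpha$ to the $\alpha$th projection of $Q$, and put
\[
\psi_i:=\prod_{\alpha=1}^d\cos^2\Big(\frac{\pi\min(\xi_\alpha(i),r)}{2r}\Big).
\]
Then $\psi\ge0$, $\psi=1$ on $Q$, both $\psi$ and $\Delta\psi$ vanish outside $Q^*$, and $|\Delta\psi|\le Cr^{-2}$. Summation by parts gives $\sum_Q\Delta u\le\sum\psi\Delta u=\sum u\Delta\psi$, and the claim follows.
\end{proof}

The next result does not involve the width. It says that the index is exponentially close to~$1$ as soon as, in every cube of a given size, $\mat P$ differs noticeably from $\mat A$ on a set as large as a cross-section. We write $V^\circ:=\{2,\ldots,n-1\}^d$.

\begin{proposition}[Perturbed rows]\label{pr:rows}
Let $0<\gamma\le1$, let $r$ be an integer with $1\le r\le n/12$, and let $\mat P\in\set H_m$. Suppose that every cube $Q\subseteq V^\circ$ of side $r$ contains a set $Z_Q$ of at least $\gamma r^{d-1}$ points, lying on distinct parallel lines, such that $\sum_j|a_{xj}-p_{xj}|\ge\gamma$ for all $x\in Z_Q$. Then
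\[
1-\mu(\mat A,\mat P)\le Cn^{-1}\exp(-cn/r),
\]
where $c,C>0$ depend only on $d$ and $\gamma$.
\end{proposition}

\begin{proof}
We may assume $\mu(\mat A,\mat P)<1$, so that $0<t_i\le1$ on $V$. Constants in this proof may depend on $\gamma$. As $\mat b$ vanishes on $V^\circ$, we infer from~\eqref{eq:basic} that
\begin{equation}\label{eq:subh}
\Delta t\ge0\ \text{ on }V^\circ,\qquad(\Delta t)_x\ge\gamma\,t_{y(x)}\ \text{ for }x\in Z_Q,
\end{equation}
where $y(x)$ minimizes $t$ among $x$ and its neighbors.

\emph{Step 1: A local estimate.} Fix a cube $Q\subseteq V^\circ$ of side $r$, and let $D:=\sum_Q\Delta(t^2)$. The identity
\[
(\Delta(t^2))_i=2t_i(\Delta t)_i+\sum_{j\sim i}(t_j-t_i)^2
\]
shows that all summands of $D$ are non-negative, and that $\set E_Q(t)\le D$. For $x\in Z_Q$ and $y=y(x)$, it also gives
\[
(\Delta(t^2))_x\ge2\gamma t_xt_y+(t_x-t_y)^2\ge\gamma t_x^2,
\]
so that $\gamma\sum_{Z_Q}t^2\le D$. Let $\Omega$ be the union of the parallel lines of $Q$ through the points of $Z_Q$; then $|\Omega|\ge\gamma r^d$. The Cauchy-Schwarz inequality along these lines yields
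\[
\sum_\Omega t^2\le2r\sum_{Z_Q}t^2+2r^2\set E_Q(t)\le Cr^2D.
\]
By (F5), the mean $\bar t$ of $t$ on $Q$ satisfies $\gamma r^d\,\bar t^{\,2}\le2\sum_\Omega t^2+2r^2\set E_Q(t)\le Cr^2D$. Using (F5) once more, we get $\sum_Qt^2\le r^d\,\bar t^{\,2}+r^2\set E_Q(t)\le Cr^2D$. In other words,
\begin{equation}\label{eq:local}
\sum_Q\Delta(t^2)\ge\sigma\sum_Qt^2,\qquad\text{with }\sigma=cr^{-2}\le1.
\end{equation}

\emph{Step 2: Decay towards the center.} For $i\in\Z^d$, let $w_i\in[0,r^d]$ be the sum of $t^2$ over the cube $i+\{0,\ldots,r-1\}^d$. By~\eqref{eq:local}, we have $(\sigma-\Delta)w\le0$ on $S:=\{2,\ldots,n-r\}^d$. Define $\kappa>0$ by $2\cosh\kappa-2=\sigma$, so that $\kappa\ge c/r$. The function
\[
\Phi_i:=r^d\sum_{\alpha=1}^d\Big(\exp(-\kappa(i_\alpha-1))+\exp(-\kappa(n-r+1-i_\alpha))\Big)
\]
solves $(\sigma-\Delta)\Phi=0$, and is at least $r^d$ at the outer neighbors of $S$. Hence $w\le\Phi$ on $S$, by (F3).

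Since $n\ge12r$, there is a cube $Q$ of side $r$ with $Q^*\subseteq[n/4+1,3n/4]^d$; in particular, $Q^*\subseteq V^\circ$. On each of the $3^d$ cubes of side $r$ that tile $Q^*$, the sum of $t^2$ is at most $2d\,r^d\exp(-\kappa n/4)$. Consequently, $\sum_{Q^*}t\le Cr^d\exp(-cn/r)$.

\emph{Step 3: Conclusion.} For this cube, \eqref{eq:subh} and Prop.~\ref{pr:cube}(ii) give
\[
\gamma^2r^{d-1}\left(1-\mu(\mat A,\mat P)\right)\le\sum_Q\Delta t\le Cr^{d-2}\exp(-cn/r).
\]
We write $r^{-1}=n^{-1}(n/r)$, and absorb the factor $n/r$ by halving $c$.
\end{proof}

\begin{theorem}[Optimal index]\label{thm:mu}
For each $d\ge2$ there are $c,C,\ell_0>0$ such that, for all $n\ge2$ and $k\ge0$ for which the number $\ell$ from~\eqref{eq:ell} is at least $\ell_0$,
\[
n^{1-d}\exp(-C\ell)\le1-\mu_k\le n^{-1}\exp(-c\ell).
\]
\end{theorem}

\begin{proof}
We start with the upper bound. Let $\mat P\in\set H_m$ with $\width(\mat P)\le k$, and put
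\[
\gamma:=\frac1{9d\,2^d},\qquad r:=\left\lceil\Big(\frac{k+1}\gamma\Big)^{1/(d-1)}\right\rceil\ge2.
\]
Then $k<\gamma r^{d-1}$ and $n/r\ge c\ell$; thus $n\ge12r$ if $\ell_0$ is large. Given a cube $Q\subseteq V^\circ$ of side $r$, choose $X,Y$ as in Def.~\ref{def:width} for $W=Q$. By Prop.~\ref{pr:cube}(i), at least $r^{d-1}/(9d)$ parallel lines of $Q$ contain an edge between $X$ and $Y$. Sorting them by the parities of their $d-1$ transverse coordinates, we find $q\ge2\gamma r^{d-1}$ such lines, no two of which are joined by an edge. On the $j$th of these lines, pick neighbors $x_j\in X$ and $y_j\in Y$. The submatrix of $\mat A$ with rows $x_1,\ldots,x_q$ and columns $y_1,\ldots,y_q$ is then $-\I$.

Consider those $j$ for which row $x_j$ of $\abs{\mat A-\mat P}$ has a sum less than $1$. The corresponding rows $x_j$ and columns $y_j$ form a strictly diagonally dominant, hence non-singular, submatrix of $\mat P[X,Y]$. So there are at most $k$ such $j$, and the remaining points $x_j$, at least $\gamma r^{d-1}$ in number, form an admissible set $Z_Q$. Now Prop.~\ref{pr:rows} gives $1-\mu(\mat A,\mat P)\le Cn^{-1}\exp(-c\ell)$. The factor $C$ is removed by decreasing $c$ and increasing $\ell_0$.

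For $k=0$, the lower bound follows from Thm.~\ref{thm:tri}. Let $k\ge1$ and $r:=\lfloor k^{1/(d-1)}\rfloor$. Assuming $\ell_0\ge1$, we have $1\le r<n$ and $n/r\le2\ell$. Split $\{1,\ldots,n\}$ into $\lceil n/r\rceil$ intervals whose lengths differ by at most one; each length $r'$ satisfies $1\le r'\le r$ and $r'+1>r/2$. Doing so in the first $d-1$ coordinates divides $V$ into tubes. Let $\mat P$ arise from $\mat A$ by deleting all entries that couple different tubes. Then $\mat P$ is a non-singular M-matrix, by (F1) applied to each block. When $V$ is ordered tube by tube, and each tube layer by layer, its bandwidth is at most $r^{d-1}\le k$.

On a tube with sides $r_1,\ldots,r_{d-1},n$ and local coordinates $(j_1,\ldots,j_{d-1},z)$, consider
\[
v:=\frac{\cosh\left(\kappa\left(z-\frac{n+1}2\right)\right)}{\cosh\left(\kappa\frac{n+1}2\right)}\prod_{\alpha<d}\sin\frac{\pi j_\alpha}{r_\alpha+1},
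\qquad2\cosh\kappa-2=\sum_{\alpha<d}4\sin^2\frac\pi{2(r_\alpha+1)},
\]
where $0<\kappa\le C/r$. The vector $\mat P\mat v$ equals the product of sines for $z\in\{1,n\}$, and vanishes otherwise. Hence $\mat P\mat v\preceq\mat b$, and~\eqref{eq:trunc} implies $\mat t\succeq\mat v$. Each sine is at least $2/(r_\alpha+1)\ge1/n$, so $\min_it_i\ge n^{1-d}\exp(-Cn/r)$.
\end{proof}

\section{Optimal contraction in the maximum norm}\label{sc:norm}

\subsection{A lower bound}

The following bound holds for every non-singular preconditioner, whether or not it is an H-matrix.

\begin{theorem}\label{thm:nulow}
For each $d\ge2$ there are $C,\ell_0>0$ such that, if $\ell\ge\ell_0$, every non-singular $\mat P\in\CC$ with $\width(\mat P)\le k$ satisfies
\[
\norm{\I-\imat P\mat A}\ge1-C/\ell.
\]
\end{theorem}

\begin{proof}
Put $q:=\lceil150d\,(k+1)^{1/(d-1)}\rceil$ and $r:=\lfloor n/(q+6)\rfloor$. For large $\ell_0$, we have $r\ge\max(1,c\ell)$. Divide $\{1,\ldots,(q+6)r\}^d\subseteq V$ into cubes of side $r$, called tiles, and label them in the natural way by $z\in\{-2,\ldots,q+3\}^d$. Let $W$ be the union of the tiles with $z\in\{1,\ldots,q\}^d$, and choose $X,Y$ as in Def.~\ref{def:width}.

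\emph{Step 1: Separated pieces of the interface.} Let $X'$ and $Y'$ consist of those $z\in\{1,\ldots,q\}^d$ for which at least a sixth of the tile belongs to $X$ and to $Y$, respectively. These two sets cover $\{1,\ldots,q\}^d$. The density $p$ of either satisfies $p+(1-p)/6\ge1/3$, i.e., $p\ge1/5$. By Prop.~\ref{pr:cube}(i), at least
\[
q^{d-1}/(25d)\ge6^{d-1}(k+1)
\]
parallel lines of labels contain a point of $X'$ and a point of $Y'$ that are equal or adjacent. Select $k+1$ of these lines whose transverse coordinates agree modulo~$6$. On the $j$th one, $0\le j\le k$, let $z$ be the lower of the two points, and let $Q_j$ be the cube of side $2r$ formed by the tiles $z+\{0,1\}^d$. Then $Q_j^*$ is formed by the tiles $z+\{-2,\ldots,3\}^d$. Thus $Q_0^*,\ldots,Q_k^*$ are disjoint subsets of $V$. Both $X$ and $Y$ have density at least $2^{-d}/6$ in $Q_j$. Applying Prop.~\ref{pr:cube}(i) again, we find at least $cr^{d-1}$ disjoint edges between $X$ and $Y$ in each $Q_j$.

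\emph{Step 2: Harmonic test vectors.} Let $\mat h^{(j)}$ be the function with $\Delta h^{(j)}=0$ on $X$ that equals $1$ on $Y\cap Q_j^*$ and vanishes at all other points outside $X$. By (F3), these functions are well-defined and non-negative, and their sum is at most $1$. The function $u:=1-h^{(j)}$ takes values in $[0,1]$, is harmonic on $X$, and satisfies $(\Delta u)_y=\sum_{x\sim y}u_x\ge0$ for $y\in Y\cap Q_j^*$. Step~1 and Prop.~\ref{pr:cube}(ii) therefore give
\[
cr^{d-1}\min_Xu\le\sum_{Q_j}\Delta u\le Cr^{d-2}.
\]
So there is a point $x_j\in X$ at which $h^{(j)}\ge1-C/r$.

\emph{Step 3: Counting dimensions.} Each $\mat A\mat h^{(j)}$ vanishes on $X$, and $\rank\imat P[X,Y]\le k$ by (F4). Hence there are $\zeta_0,\ldots,\zeta_k\in\mathbb C$, with $\max_j|\zeta_j|=1$, such that $\imat P\mat A\mat v$ vanishes on $X$ for $\mat v:=\sum_j\zeta_j\mat h^{(j)}$. Note that $\norm{\mat v}\le1$. If $|\zeta_j|=1$ and $x=x_j$, then
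\[
\left|\big((\I-\imat P\mat A)\mat v\big)_x\right|=|v_x|\ge h^{(j)}_x-\big(1-h^{(j)}_x\big)\ge1-2C/r,
\]
which proves the theorem.
\end{proof}

\subsection{H-matrix preconditioners of optimal order}

We now show that the order $1/\ell$ is attained within $\set H_m$. Order $V$ by non-decreasing last coordinate $i_d$. For $0<\eps\le1$, factorize
\begin{equation}\label{eq:LU}
\mat B:=\mat A+\eps\I=\mat L\mat U
\end{equation}
as in (F2). The preconditioner $\mat A\imat U=\mat L-\eps\imat U$ has the iteration matrix $\I-\mat U$, whose norm turns out to be at most $1-c\sqrt\eps$. To control the width, we will replace it by $\mat L-\eps\mat F\imat U$, where $\mat F$ retains only a few Fourier modes in the first $d-1$ coordinates.

\begin{proposition}[The upper factor]\label{pr:U}
For $0<\eps\le1$, every real vector $\mat y$, and every integer $r\ge1$,
\begin{equation}\label{eq:U}
\norm{\I-\mat U}\le1-\frac{\sqrt\eps}{4d},\qquad
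\norm{\mat U\mat y}\le\frac2r\norm{\mat y}+\frac r2\norm{\mat B\mat y}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $i\in V$, and let $S$ be the initial segment ending with $i$. Let $\mat h$ agree with $\mat y$ outside $S$, and solve $(\eps-\Delta)h=0$ on $S$. By (F3), $\norm{\mat h}\le\norm{\mat y}$. The vector $\mat u:=\mat y-\mat h$ vanishes outside $S$, and $\mat B\mat u=\mat B\mat y$ on $S$. As $\imat L$ is lower triangular and $\mat U$ is unit upper triangular,
\[
(\mat U\mat y)_i=(\imat L\mat B\mat y)_i=(\imat L\mat B\mat u)_i=(\mat U\mat u)_i=u_i.
\]

First take $\mat y=\mat e$. Define $\omega\in(\frac13,1)$ by $\omega+\omega^{-1}=2+\eps$. Applying (F3) on $\{j\in V:j_d<i_d\}\subseteq S$ shows that $h_j\le\omega^{i_d-j_d}$ on this set. The neighbor of $i$ with last coordinate $i_d-1$ lies in this set or outside $V$, so $(2d+\eps)h_i\le2d-1+\omega$. Since $(1-\omega)^2=\eps\omega\ge\eps/4$, we conclude that
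\[
(\mat U\mat e)_i=1-h_i\ge\frac{1-\omega}{2d}\ge\frac{\sqrt\eps}{4d}.
\]
This is the first bound, because $\I-\mat U\succeq\mat 0$.

For general $\mat y$, we have $\norm{\mat u}\le2\norm{\mat y}$, which settles the case $r=1$. For $r\ge2$, put $\xi_j:=i_d+1-j_d$, which is at least $1$ on $S$, and
\[
\Phi_j:=\frac{2\xi_j}r\norm{\mat y}+\frac{\xi_j(r-\xi_j)}2\norm{\mat B\mat y}.
\]
On $S':=\{j\in S:\xi_j<r\}$, we have $(\eps-\Delta)\Phi\ge\norm{\mat B\mat y}\ge|(\eps-\Delta)u|$. An outer neighbor $j$ of $S'$ has $0\le\xi_j\le r$, and either $u_j=0$ or $\xi_j=r$; in both cases $|u_j|\le\Phi_j$. By (F3), $|u_i|\le\Phi_i$. As $\xi_i=1$, the second bound follows.
\end{proof}

The filter $\mat F$ is provided by a discrete Jackson inequality in terms of the Laplacian; see~\cite{Ditzian:89} for related estimates in the continuous setting. In tensor products, the $\alpha$th factor acts on the $\alpha$th coordinate.

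\begin{proposition}[A low-rank filter]\label{pr:F}
Let $1\le q\le n$ be an integer, and $r:=\lceil(n+1)/q\rceil$. There are a real polynomial $\mat J$ in $\mat T$, with $\rank\mat J\le3(q-1)$, and a number $\beta\ge0$ such that
\[
\mat F:=\mat J\otimes\cdots\otimes\mat J\otimes(\I+\beta\mat T)^{-1}
\]
satisfies $\norm{\mat F}\le1$ and $\norm{\imat A(\I-\mat F)}\le C_1r^2$, where $C_1$ depends only on $d$.
\end{proposition}

\begin{proof}
\emph{Step 1: One dimension.} Identify $\mathbb R^n$ with the odd sequences of period $2(n+1)$ on~$\Z$; this preserves the maximum norm. If $\mat S$ is the shift on periodic sequences, then $\mat E_j:=\frac12(\mat S^j+\mat S^{-j})$ acts on the odd ones, with $\norm{\mat E_j}\le1$ and $\mat T=2\I-2\mat E_1$. The recurrence $\mat E_{j+1}-2\mat E_j+\mat E_{j-1}=-\mat T\mat E_j$ shows that each $\mat E_j$ is a polynomial in $\mat T$, and that
\[
\I-\mat E_j=\mat T\mat G_j,\qquad\mat G_j:=\frac12\sum_{|l|<|j|}(|j|-|l|)\mat E_l,\qquad\norm{\mat G_j}\le\frac{j^2}2.
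\]
Substituting $\mat E_l=\I-\mat T\mat G_l$, we also get $\mat G_j=\frac12j^2\I-\mat T\mat H_j$, with $\norm{\mat H_j}\le j^4/4$.

For $-n\le j\le n+1$, let $\theta_j:=\pi j/(n+1)$, and let the weights $w_j\ge0$, with sum $1$, be proportional to $\chi(\theta_j)^6$, where $\chi(\theta):=\sin(q\theta/2)/\sin(\theta/2)$ and $\chi(0):=q$. We have $|\chi(\theta_j)|\le q\min(1,r/|j|)$, and $\chi(\theta_j)\ge2q/\pi$ for the at least $r$ indices $0\le j\le(n+1)/q$. Hence $w_j\le Cr^{-1}\min(1,r/|j|)^6$, and so
\[
\beta:=\frac12\sum_jw_jj^2\le Cr^2,\qquad\sum_jw_jj^4\le Cr^4.
\]
Put $\mat J:=\sum_jw_j\mat E_j$. Its eigenvectors are $(\sin(p\theta_i))_{i=1}^n$, $1\le p\le n$, with eigenvalues $\sum_jw_j\cos(p\theta_j)$. These vanish for $3(q-1)<p\le n$, because $\chi^6$ is a trigonometric polynomial of degree $3(q-1)$. Thus $\rank\mat J\le3(q-1)$. Averaging the identities above, we obtain polynomials $\mat G,\mat H$ in $\mat T$ such that
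\begin{equation}\label{eq:J}
\begin{gathered}
\I-\mat J=\mat T\mat G=\beta\mat T-\mat T^2\mat H,\\
\norm{\mat J}\le1,\qquad\norm{\mat G}\le Cr^2,\qquad\norm{\mat H}\le Cr^4.
\end{gathered}
\end{equation}
The matrix $\mat J':=(\I+\beta\mat T)^{-1}$ satisfies~\eqref{eq:J} as well, with $\mat G=\beta\mat J'$ and $\mat H=\beta^2\mat J'$.

\emph{Step 2: Tensor products.} Let $\mat T_\alpha$ denote $\mat T$ acting on the $\alpha$th coordinate, so that $\mat A=\sum_\alpha\mat T_\alpha$. Similarly, write $\mat F=\mat J_1\cdots\mat J_d$, where $\mat J_d$ comes from $\mat J'$. Telescoping twice gives
\[
\I-\mat F=\sum_\alpha(\I-\mat J_\alpha)-\sum_{\alpha'<\alpha}(\I-\mat J_\alpha)(\I-\mat J_{\alpha'})\mat J_1\cdots\mat J_{\alpha'-1}.
\]
By~\eqref{eq:J}, it follows that $\norm{\mat F}\le1$, and
\begin{equation}\label{eq:F}
\I-\mat F=\beta\mat A-\sum_{\alpha'\le\alpha}\mat T_\alpha\mat T_{\alpha'}\mat K_{\alpha\alpha'},\qquad\norm{\mat K_{\alpha\alpha'}}\le Cr^4,
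\end{equation}
where all matrices commute.

\emph{Step 3: The heat semigroup.} For $\tau>0$, let $\pi_j:=\exp(-\tau)\tau^j/j!$ be the Poisson weights. On periodic sequences,
\[
\exp(-\tau(\I-\mat S))=\sum_{j\ge0}\pi_j\mat S^j,\qquad
(\I-\mat S)\exp(-\tau(\I-\mat S))=\sum_{j\ge0}\pi_j\Big(1-\frac j\tau\Big)\mat S^j.
\]
The norms of these operators are at most $1$ and $\tau^{-1/2}$, as the Poisson distribution has mean and variance $\tau$. The same holds with $\imat S$ in place of $\mat S$. Since $\mat T$ is the restriction of both the sum and the product of $\I-\mat S$ and $\I-\imat S$, we deduce $\norm{\exp(-\tau\mat T)}\le1$ and $\norm{\mat T\exp(-\tau\mat T)}\le1/\tau$. Consequently,
\[
\norm{\exp(-\tau\mat A)}\le1,\qquad\norm{\mat T_\alpha\mat T_{\alpha'}\exp(-\tau\mat A)}\le4\tau^{-2}.
\]
Now split the integral $\imat A(\I-\mat F)=\int_0^\infty\exp(-\tau\mat A)(\I-\mat F)\,d\tau$ at $\tau=r^2$. The first part has norm at most $2r^2$. In the second part we insert~\eqref{eq:F}. The term $\beta\mat A$ contributes $\beta\exp(-r^2\mat A)$, and the remaining terms contribute at most $Cr^4\int_{r^2}^\infty\tau^{-2}\,d\tau=Cr^2$ in norm. This proves the claim.
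\end{proof}

\begin{theorem}\label{thm:nuup}
For each $d\ge2$ there is $c>0$ such that, for all $n\ge2$ and $0\le k<n^{d-1}$, some real matrix $\mat P\in\set H_m$ with $\width(\mat P)\le k$ satisfies
\[
\norm{\I-\imat P\mat A}\le1-c/\ell.
\]
\end{theorem}

\begin{proof}
Let $q:=1+\lfloor k^{1/(d-1)}/9\rfloor$. Then $(k+1)^{1/(d-1)}/18\le q\le n$. Take $\mat F$, $r$, and $C_1$ from Prop.~\ref{pr:F}, and note that $r\le C\ell$. With $\eta:=1/(8d(4C_1+3))$ and $\eps:=\eta^2/r^2$ in~\eqref{eq:LU}, we define
\[
\mat P:=\mat L-\eps\mat F\imat U.
\]

\emph{H-matrix property.} The matrix $\mat B-\eps\abs{\mat F}$ is irreducible, has non-positive off-diagonal entries, and satisfies $(\mat B-\eps\abs{\mat F})\mat e\succeq\mat b$. By (F1), $\mat w:=(\mat B-\eps\abs{\mat F})^{-1}\mat e\succeq\mat 0$, and hence
\[
\mat v:=\mat U\mat w=\imat L\left(\mat e+\eps\abs{\mat F}\mat w\right)\succ\mat 0.
\]
As $\M(\mat L)=\mat L$ and $\imat U\succeq\mat 0$, the triangle inequality gives $\M(\mat P)\succeq\mat L-\eps\abs{\mat F}\imat U$. Therefore $\M(\mat P)\mat v\succeq(\mat B-\eps\abs{\mat F})\mat w=\mat e$, and $\mat P\in\set H_m$.

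\emph{Width.} Let $X$ be a proper initial segment of $V$, whose last point has $i_d=z$, and let $Y:=V\setminus X$. Since $\mat P=(\I-\eps\mat F\imat B)\mat L$ and $\mat L[X,Y]=\mat 0$, we have
\[
\mat P[X,Y]=-\eps\,(\mat F\imat B)[X,Y]\;\mat L[Y,Y].
\]
Expand in the orthonormal products $\phi$ of sine vectors in the first $d-1$ coordinates, and let $\sigma_\phi$ be the corresponding eigenvalues of $\mat A_{d-1}$. Then $\mat F\imat B$ is a linear combination of at most $(3(q-1))^{d-1}$ matrices
\[
\phi\phi^\top\otimes\mat R_\phi,\qquad\mat R_\phi:=\big((\I+\beta\mat T)(\mat T+(\sigma_\phi+\eps)\I)\big)^{-1}.
\]
The points of $X$ have $i_d\le z$, and those of $Y$ have $i_d\ge z$. Thus the $[X,Y]$ block of such a matrix has rank at most that of $\mat R_\phi[\{1,\ldots,z\},\{z,\ldots,n\}]$. Without the column $z$, the latter block has rank at most $2$, by (F4), because $\mat R_\phi^{-1}$ is pentadiagonal. Altogether,
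\[
\rank\mat P[X,Y]\le3\,(3(q-1))^{d-1}\le(9(q-1))^{d-1}\le k,
\]
and $\width(\mat P)\le k$ by Ex.~\ref{ex:width}(a).

\emph{Contraction.} Put $\mat Z:=\eps\imat A(\I-\mat F)$, so that $\norm{\mat Z}\le C_1\eta^2\le\frac12$. From $\mat B\mat Z=\eps(\I-\mat F)+\eps\mat Z$ we get $\norm{\mat B\mat Z}\le3\eps$. The second bound in~\eqref{eq:U} then yields
\[
\norm{\mat U\mat Z}\le\Big(2C_1+\frac32\Big)\frac{\eta^2}r.
\]
Furthermore, $\mat P=(\mat B-\eps\mat F)\imat U=\mat A(\I+\mat Z)\imat U$, which implies
\[
\I-\imat P\mat A=\I-\mat U(\I+\mat Z)^{-1}=(\I-\mat U)+\mat U\mat Z(\I+\mat Z)^{-1}.
\]
Using $\norm{(\I+\mat Z)^{-1}}\le2$ and the first bound in~\eqref{eq:U}, we arrive at
\[
\norm{\I-\imat P\mat A}\le1-\frac\eta{4dr}+(4C_1+3)\frac{\eta^2}r=1-\frac\eta{8dr}.
\]
Since $r\le C\ell$, the proof is complete.
\end{proof}

Together, Thms.~\ref{thm:mu}, \ref{thm:nulow}, and~\ref{thm:nuup} establish~\eqref{eq:summary}.

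\subsection{Application to splitting methods}

The \emph{a priori} estimate in~\cite[Prop.~4.5]{Wihler:22} guarantees that $N$ steps of~\eqref{eq:it} reduce the maximum norm of the error by the factor $\mu(\mat A,\mat P)^N$. We can now say what this guarantee is able to deliver.

\begin{corollary}[Iteration counts]\label{cor:steps}
Let $d\ge2$, $\mat A=\mat A_d$, and let $\ell_0\ge1$ be as in~\eqref{eq:summary}.
\begin{enumerate}[\rm(i)]
\item Suppose that $\ell\ge\ell_0$. If $\mat P\in\set H_m$ has width at most $k$, and $\mu(\mat A,\mat P)^N\le\frac12$ for some $N\ge1$, then $N\ge\frac n2\exp(c\ell)$. On the other hand, for some $\mat P$ in the same class, $C\ell$ steps of~\eqref{eq:it} suffice to halve every initial error.
\item If $\mat P\in\set H_m$ and $\mu(\mat A,\mat P)\le1-n^{-p}$ for some $p\ge1$, then
\[
\width(\mat P)+1\ge c\left(\frac n{1+(p-1)\log n}\right)^{d-1}.
\]
\end{enumerate}
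\end{corollary}

\begin{proof}
Part (i) follows from Thm.~\ref{thm:mu}, Bernoulli's inequality $\mu^N\ge1-N(1-\mu)$, and Thm.~\ref{thm:nuup}. For (ii), take $k=\width(\mat P)$. By Thm.~\ref{thm:mu}, either $\ell<\ell_0$ or $c\ell\le(p-1)\log n$. It remains to solve~\eqref{eq:ell} for $k$.
\end{proof}

\begin{remark}
For the five-point matrix $\mat A_2$, no triangular preconditioner, in any ordering, has an index below $1-8n\,3^{-n/2}$, although a triangular preconditioner with contraction factor $1-c/n$ exists. An index of at most $1-1/n$ requires $\width(\mat P)+1\ge cn$, which is the order of the bandwidth of $\mat A_2$ itself.
\end{remark}

\section{Conclusions}\label{sc:concl}

For the finite difference Laplacian in dimension $d\ge2$, and for widths up to a fixed fraction of $n^{d-1}$, the quantity $1/(1-\nu_k)$ is of order $\ell$, while $\log(1/(1-\mu_k))$ is of order $\ell+\log n$. Hence the witness $\mat P=\mat A$ in the Sassenfeld characterization of H-matrices cannot, in general, be replaced by one of much smaller width without driving the index exponentially close to~$1$. This exponential loss belongs to the criterion and not to the class of preconditioners.

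These results concern one step in the unweighted maximum norm, which is the quantity that the index controls. They give no lower bounds on spectral radii or for Krylov methods. Also, the width measures structure rather than cost: the preconditioner of Thm.~\ref{thm:nuup} is not proposed as a practical solver, and a matrix of large width may still be cheap to invert. Finally, we have not determined the polynomial factor in Thm.~\ref{thm:tri}, nor the exact power of $n$ in Thm.~\ref{thm:mu} for $d\ge3$.

\end{document}
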